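# The Loss Function Determines How Well Classification Under Human Assistance Can Be Approximated

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that works alongside human experts can be trained jointly with the choice of which samples to hand over to them. For support vector machines without offset, De, Okati, Zarezade and Gomez-Rodriguez obtained an approximation ratio of order $r^{-4}$, where $r$ is the feature radius divided by the square root of the regularization parameter. We determine how far this guarantee can be improved by any algorithm, for every nonincreasing convex margin loss that meets a polynomial growth condition.

More specifically, we associate with each loss an explicit one-dimensional supremum $E(\alpha,r)$. Ratio $\alpha$ can be attained in time $r^{O(E)}\cdot\mathrm{poly}$ and, under Gap-ETH, requires time $2^{\Omega(E)}$ once $E\gg\log r$. For every such loss, training once and outsourcing the samples on which humans gain most is NP-hard to beat by a factor $r^{\varepsilon}$. The resulting thresholds are $r^{-3}$ for the hinge loss, $r^{-2}$ for the squared hinge loss and $r^{-1}$ for the logistic loss. In this class, the hinge loss is the hardest and the logistic loss is the easiest.

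## 1 Introduction

Predictive models increasingly share their workload with people. In medical screening, for example, a model may read most images while a specialist reads the rest. Such a model only has to be accurate on the samples it keeps, so it is natural to choose the model and the division of work together.

This joint choice is a combinatorial problem. Following work on ridge regression [5], De et al. [6] formulated it for convex margin-based classifiers. For support vector machines (SVMs), they proved that the gain from outsourcing is weakly submodular, which gives a guarantee for the distorted greedy algorithm of Harshaw et al. [9]. Their strongest bound, for SVMs without offset, yields a ratio of order $r^{-4}$. They asked for better bounds and for an analysis of other convex losses. We know of no published hardness of approximation for their objective, and of no published ratio for the other losses.

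In this work, we characterize the running time needed for each ratio, up to a logarithmic factor in the exponent. The answer depends on how large the slope of the loss can be relative to its value. A sample with small loss and large slope can hold the classifier in place while showing no sign of being worth outsourcing. We prove that a covering problem can be hidden among such samples. We also give an algorithm that shows there is no other obstacle.

For SVMs, it follows under Gap-ETH that the ratios attainable in polynomial time are exactly those of order $r^{-3}$ or less. A constant ratio takes time $\exp(\tilde\Theta(r^4))$ for SVMs, but only $\exp(\tilde\Theta(r^2))$ for the squared hinge and logistic losses.

**Further related work.** Harshaw et al. [9] proved a lower bound for algorithms that access a general weakly submodular function through a value oracle. It does not constrain algorithms that see the training data. Raghu et al. [18] outsource samples by comparing machine and human errors. Okati et al. [15] proved that this rule is optimal for a fixed model and alternated it with retraining, with an additive guarantee for smooth, strongly convex losses. Our Theorem 2 analyzes one round of this alternation. Mozannar et al. [14] proved hardness for a different problem, in which the deferral rule must be a halfspace.

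The closest complexity results concern proper agnostic learning of halfspaces with margin $\gamma$ [4]. For that problem, Diakonikolas et al. [7] showed that constant-factor approximation takes time exponential in $\gamma^{-2+o(1)}$ under randomized ETH.

We also use several known ideas:

- reductions from covering to halfspace problems [2, 10];
- splitting a formula into blocks [17], with tight consequences for coverage in [12];
- Gaussian shifts in margin analysis [11];
- bounding the slope of a loss by its value [19].

## 2 Problem Formulation

Let $\{(x_i,y_i)\}_{i\in V}$ be $N$ training samples with $y_i\in\{-1,1\}$, and let $c_i\ge0$ be the human error on sample $i$. Given a margin loss $\phi$, a parameter $\lambda>0$ and a budget $n\le N/2$, the problem of [6] is

$$\underset{|S|\le n,\ w}{\text{minimize}}\quad\sum_{i\in V\setminus S}\big[\lambda\|w\|^2+\phi(y_iw^\top x_i)\big]+\sum_{i\in S}c_i .$$

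A regularized offset can be included as a constant feature. We return to unregularized offsets in Proposition 6.

Put $z_i=y_ix_i/\sqrt\lambda$, and let $r\ge2$ be a given bound on every $\|z_i\|$. After rescaling $w$, define

$$\ell_i(w)=\|w\|^2+\phi(w^\top z_i),\qquad f_A=\sum_{i\in A}\ell_i,\qquad F(A)=\min_wf_A(w)=f_A(w_A).$$

The problem is then to maximize $g(S)-c(S)$, where $g(S)=F(V)-F(V\setminus S)$ and $c(S)=\sum_{i\in S}c_i$. As in [6, 9], an algorithm has *ratio* $\alpha$ if it returns a feasible set $S$ with

$$g(S)-c(S)\ge\alpha\,g(\mathrm{OPT})-c(\mathrm{OPT}).$$

A randomized algorithm must do so with probability at least $2/3$. In this notation, the ratio proved in [6] for SVMs without offset is $1-e^{-\gamma^*}$, with $\gamma^*=2/\big(r^2(r+2)(r+4)\big)$.

Let $a(t)$ be the absolute value of the left derivative of $\phi$ at $t$. We call $\phi:\mathbb R\to[0,\infty)$ *admissible* if it is convex, nonincreasing and nonconstant on $[0,\infty)$, with $\phi(0)=1$ and $(1+|t|)a(t)=O(\phi(t))$ for $t\le0$. The growth condition is automatic for Lipschitz losses and holds for all powers of the hinge loss. It excludes the exponential loss. For an admissible loss, fix an integer $K\ge1$ such that

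$$1/K\le a(t)\le K\ \text{ on }[-1,1/K],\qquad(1+|t|)\,a(t)\le K\phi(t)\ \text{ for }t\le0.$$

Hidden constants may depend on $\phi$. We assume that $\phi$ and $a$ can be evaluated to any precision in polynomial time. As in [6], the algorithms use convex training as a subroutine.

Our lower bounds start from 3-CNF formulas with $\nu$ variables, each occurring in at most $D$ clauses. Such a formula is *$\delta$-far* if every assignment violates at least $\delta\nu$ clauses. For suitable constants $D$ and $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from $\delta$-far ones [3, 16]. Randomized *Gap-ETH* [8, 13] asserts that, for suitable $D$, $\delta$ and $\beta>0$, no randomized algorithm does so in time $O(2^{\beta\nu})$. The bound on occurrences is without loss of generality [12].

## 3 Approximation Guarantees and Their Limits

In this section, we define the exponent of a loss, give two algorithms whose guarantees depend on it, and show that they are nearly optimal.

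**The exponent of a loss.** A sample with margin $t\ge0$ has regularized loss at least $L(t)=\phi(t)+t^2/r^2$. For $\alpha\in(0,1]$, define

$$E(\alpha,r)=\sup_{t\ge0}\ \frac{\alpha^2r^2\,a(t)^2}{L(t)\,\big(L(t)+\alpha\big)} .$$

Let $\alpha^*(r)$ be the solution of $E(\alpha^*,r)=1/(128K^4)$. These quantities behave as follows (proven in Appendix A):

**Proposition 1.** *For $x\ge1$, we have $xE(\alpha,r)\le E(x\alpha,r)\le x^2E(\alpha,r)$ and $E(\alpha,xr)\le x^6E(\alpha,r)$. Every admissible loss satisfies*

$$\frac{\alpha^2r^2}{2K^2}\le E(\alpha,r)\le\frac{16K^6\alpha^2r^6}{1+\alpha r^2}.$$

*Moreover, up to constant factors:*

| Loss | $E(\alpha,r)$ | $\alpha^*(r)$ |
|---|---|---|
| hinge, $(1-t)_+$ | $\alpha^2r^6/(1+\alpha r^2)$ | $r^{-3}$ |
| $(1-t)_+^p$ with $1\le p\le2$ | $\alpha^2r^{2+4/p}/(1+\alpha r^2)$ | $r^{-1-2/p}$ |
| $(1-t)_+^p$ with $p\ge2$ | $\alpha^2r^2(\alpha+r^{-2})^{-2/p}$ | $r^{-p/(p-1)}$ |
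| logistic, $\log_2(1+e^{-t})$ | $\alpha^2r^2$ | $r^{-1}$ |

Thus the hinge and logistic losses attain the two extremes at every ratio. Every threshold exponent between 1 and 3 occurs.

**Algorithms.** The *one-shot rule* trains $w_V$ on all samples. It then outsources the at most $n$ samples with the largest positive values of $\ell_i(w_V)-c_i$, and retrains on the rest. It has the following guarantee (proven in Appendix B):

**Theorem 2.** *For every admissible loss, the one-shot rule has ratio $\alpha^*(r)$.*

To reach larger ratios, we apply a similar rule to random perturbations of $w_V$.

> **Algorithm 1: Perturb and rank**
>
> **Input:** an instance, and parameters $\varepsilon$, $\chi$ and $R$.
>
> For each power of two $\eta\in[\varepsilon/(48K^3r^2),\,1]$:
>
> 1. Set $\sigma=\eta/\big(r\sqrt{2\ln(8/\chi)}\big)$.
> 2. Take as candidates $w_V$ and $R$ independent draws from $\mathcal N(w_V,\sigma^2I)$.
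> 3. For each candidate $\hat w$, rank the samples by the score
> $$\min\{\phi(-r),\ \phi(\hat w^\top z_i-\eta)\}-\varepsilon\,\ell_i(w_V)-c_i,$$
> and evaluate $g-c$ on the top $j$ samples for $j=0,\dots,n$.
>
> **Return** the best set found.

The algorithm also applies to kernel classifiers, since it only needs Gaussian vectors whose covariance is the Gram matrix. Its cost is governed by $E$ (proven in Appendix C):

**Theorem 3.** *Fix an admissible loss and $\varepsilon\in(0,1/4)$. For every $\alpha\le1-4\varepsilon$, Algorithm 1 has ratio $\alpha$ for a suitable $\chi$ and*

$$R=O(1)\cdot\min\{N,r\}^{O(E(\alpha,r))}.$$

*It trains $O(nR\log r)$ classifiers. The constants depend only on $\phi$ and $\varepsilon$.*

**Lower bounds.** Our main result shows that the same exponent limits every algorithm (proven in Appendix D):

**Theorem 4.** *Let $\phi$ be admissible, let $\alpha(r)\in(0,1]$, and write $E(r)=E(\alpha(r),r)$. The following hold even when all human errors lie in $\{0,2\}$.*

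1. *If $E(r)\ge r^\varepsilon$ for some $\varepsilon>0$ and all large $r$, then attaining ratio $\alpha(r)$ is NP-hard.*
2. *Under Gap-ETH, there is a constant $c_\phi>0$ with the following property. Suppose that $\alpha(r)$ is nonincreasing and computable in time $\mathrm{poly}(r)$, and that $E(r)/\log r\to\infty$. Then no algorithm with ratio $\alpha(r)$ runs in time $2^{c_\phi E(r)}\cdot\mathrm{poly}$.*
3. *Under Gap-ETH, if $\phi$ is the hinge loss and $r^3\alpha(r)\to\infty$, then no algorithm with ratio $\alpha(r)$ runs in time $\mathrm{poly}$.*

*Here $\mathrm{poly}$ denotes any polynomial in $r$ and the input size.*

Since $E(r^\varepsilon\alpha^*,r)\ge r^\varepsilon/(128K^4)$, part 1 gives:

**Corollary 5.** *For every admissible loss and every $\varepsilon\in(0,1)$, attaining $r^\varepsilon$ times the ratio $\alpha^*(r)$ of the one-shot rule is NP-hard.*

For SVMs, the picture is sharper. Theorem 3 attains ratio $C/r^3$ in polynomial time for every constant $C$ and all large $r$. Part 3 rules out every $C$ that tends to infinity. Taking $C=\sqrt{\log r}$ also shows that the bound on $R$ cannot in general be replaced by $2^{O(E)}$.

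**Classifiers with offset.** With an unregularized offset $b$, sample $i$ has margin $w^\top z_i+y_ib$. For this model, the guarantees in [6] need a separation condition on the data, and the authors note that the submodularity ratio can vanish. In fact, every efficient algorithm needs some condition (proven in Appendix E):

**Proposition 6.** *With an unregularized offset, Theorem 4 remains true with human errors in $\{0,5\}$. Moreover, for the hinge loss with unrestricted human errors, attaining any positive ratio is NP-hard. This holds for every fixed $\lambda>0$, with features in the unit ball and $n$ smaller than both classes.*

**Proof sketch of the main results.** For Theorem 4, we place many samples at a margin $t$ that nearly attains the supremum defining $E$. These samples encode a covering problem, and their slopes resist the pull of a large group of identical samples. If the outsourced samples form a cover, the resistance disappears and the classifier moves. If they are far from a cover, a dual certificate shows that the gain per outsourced sample is only $O(L(t))$. The exponent $E$ measures how large the covering problem can be while the two outcomes differ by a factor $1/\alpha$.

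For Theorem 3, convexity shows that it suffices to move about an $\alpha$ fraction of the way from $w_V$ to the optimal classifier. A Gaussian perturbation approximately reproduces almost all margins of that point with probability $r^{-O(E)}$. We charge the remaining ranking errors to second differences of the losses along the segment. These sum to a small fraction of the gain.

## 4 Conclusions

We have shown that one quantity, computed from the loss alone, governs the trade-off between time and approximation in classification under human assistance. For SVMs without offset, the ratio $r^{-4}$ of De et al. improves to $r^{-3}$. Under Gap-ETH, polynomial time allows only constant-factor improvements beyond that.

Several questions remain. Our exponents differ by a factor $\log r$, which we have shown to be necessary only in a particular regime. Our algorithms do not cover unregularized offsets or budgets above $N/2$. Finally, the results concern the training objective in the worst case, and the hard instances have growing dimension. Distributional assumptions may therefore allow better guarantees.

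## A Proof of Proposition 1

The scaling bounds hold term by term in the supremum. For the bound in $r$, note that replacing $r$ by $xr$ divides $L(t)$ by at most $x^2$. The term $t=0$ gives the lower bound on $E$. The upper bound follows from $a(t)\le K$ and $L(t)\ge1/(4K^2r^2)$ (Fact 8). Hence $E$ is continuous and strictly increasing in $\alpha$, the value $\alpha^*$ is well defined, and $\alpha^*\le1/(8Kr)$.

The logistic loss satisfies $a\le\phi$, so $E\le\alpha^2r^2$. For $(1-t)_+^p$, only $t\le1$ contributes. Writing $y=(1-t)^p$, we have $a(t)=py^{1-1/p}$ and $L(t)\asymp y+r^{-2}$. Therefore

$$E\asymp\alpha^2r^2\max_{r^{-2}\le y\le1}\frac{y^{1-2/p}}{y+\alpha}.$$

Up to constants, the maximum is at $y=r^{-2}$ if $p\le2$ and at $y=\max\{\alpha,r^{-2}\}$ if $p\ge2$. This gives the table. ∎

## B Proof of Theorem 2

Here and in Appendix C, we write

$$T=\mathrm{OPT},\qquad A=V\setminus T,\qquad\Delta=w_A-w_V,\qquad B=f_T(w_V),\qquad H=\frac{K^2\sqrt{2E(\alpha,r)}}{\alpha r}.$$

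Note that $g(T)-B=f_A(w_V)-f_A(w_A)$ and $|A|\ge N/2\ge|T|$.

Every set $S$ satisfies $g(S)\ge f_S(w_V)$. The one-shot rule maximizes $f_S(w_V)-c(S)$, so its value is at least $B-c(T)$. It remains to show that $B\ge\alpha g(T)$ for $\alpha=\alpha^*$. For this choice, $\alpha rH=1/8$ and $\alpha\le1/16$.

By optimality of $w_V$, there are subgradients $v_i\in\partial\ell_i(w_V)$ with $\sum_{i\in V}v_i=0$. Abbreviate $\ell_i=\ell_i(w_V)$. Lemma 9 gives

$$\|v_i\|\le2\|w_V\|+r\,a(w_V^\top z_i)\le(2+rH\sqrt\alpha)\sqrt{\ell_i}+rH\ell_i .$$

The vector $-\sum_{i\in T}v_i$ is a subgradient of $f_A$ at $w_V$. Strong convexity, the Cauchy–Schwarz inequality and $\|\Delta\|\le2$ now give

$$\begin{aligned}
g(T)-B&\le\sum_{i\in T}v_i^\top\Delta-|A|\|\Delta\|^2\\
&\le(2+rH\sqrt\alpha)\sqrt{|A|B}\,\|\Delta\|-|A|\|\Delta\|^2+2rHB\\
&\le\big[\tfrac14(2+rH\sqrt\alpha)^2+2rH\big]B .
\end{aligned}$$

Thus $\alpha g(T)\le\big[3\alpha+\tfrac12(\alpha rH)^2+2\alpha rH\big]B\le B$. ∎

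## C Proof of Theorem 3

The algorithm evaluates the empty set, so we may assume that $g(T)>0$. Define

$$q=\frac{g(T)}N\le1,\qquad\theta=\frac{1+2\varepsilon}{1-\varepsilon}\,\alpha,\qquad u=w_V+\theta\Delta,\qquad\Gamma=f_A(w_V)-f_A(u).$$

Since $\alpha\le1-4\varepsilon$, we have $\theta\le2\alpha$ and $(1+\varepsilon)\theta\le1$. In particular, $\|u\|\le1$. Strong convexity gives $|A|\|\Delta\|^2\le g(T)-B$, and convexity gives $\Gamma\ge\theta(g(T)-B)$. Hence

$$\|\Delta\|^2\le2q,\qquad B+\Gamma\ge\theta g(T).\tag{1}$$

Let $P=\phi(-r)$, $\rho_0=1/(12K^3r^2)$ and $\rho=\max\{\rho_0,\sqrt q/(3H)\}$. Since $H\ge K$, we have $\rho\le1/3$. So the algorithm tries a value $\eta$ with $\varepsilon\rho/4<\eta\le\varepsilon\rho/2$, and we fix this value.

Call sample $i$ *bad* for $\hat w$ if $|(\hat w-u)^\top z_i|>\eta$. Call $\hat w$ *accurate* if at most $\varepsilon\alpha g(T)/P$ samples are bad.

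**An accurate candidate suffices.** Put $\psi_i(x)=\|w_V\|^2+\phi(w_V^\top z_i-x)$. Since $q\le1$, every $Y\ge0$ satisfies $qY(Y+\alpha)\le(Y+\alpha q)^2$. The two bounds of Lemma 9 therefore give

$$\psi_i'(x)\le\frac{\psi_i(x)+\alpha q}{3\rho}\qquad\text{for }x\ge0 .$$

Integrating and using $e^{2/3}<2$, we get

$$\psi_i(2\rho)-\psi_i(0)\le\ell_i(w_V)+\alpha q.\tag{2}$$

Let $d_i=-\theta\Delta^\top z_i$, and define the second difference

$$\kappa_i=\psi_i((1+\varepsilon)d_i)-(1+\varepsilon)\psi_i(d_i)+\varepsilon\psi_i(0)\ge0 .$$

The corresponding second difference of the regularizer is also nonnegative. Moreover, $f_A$ is nonincreasing along the segment from $w_V$ to $w_A$. Thus

$$\sum_{i\in A}\kappa_i\le f_A\big(w_V+(1+\varepsilon)\theta\Delta\big)-(1+\varepsilon)f_A(u)+\varepsilon f_A(w_V)\le\varepsilon\Gamma.\tag{3}$$

Let $\hat s_i$ be the score of sample $i$ under an accurate $\hat w$, and let $s_i=\phi(u^\top z_i)-c_i$. Note that $\phi(u^\top z_i)\le P$. If $i$ is not bad, then $\hat w^\top z_i-\eta$ lies in $[u^\top z_i-\varepsilon\rho,\ u^\top z_i]$. Lemma 10 and (2) then yield

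$$s_i-\varepsilon\ell_i(w_V)\le\hat s_i\le s_i+\varepsilon\alpha q+\kappa_i .$$

If $i$ is bad, both inequalities hold with an additional error of at most $P$.

Let $S$ consist of the top $|T|$ samples, so that $\sum_{S\setminus T}\hat s_i\ge\sum_{T\setminus S}\hat s_i$. Apply the upper bound on $S\setminus T\subseteq A$ and the lower bound on $T\setminus S$. Together with (3), this gives

$$\sum_{i\in T}s_i-\sum_{i\in S}s_i\le\varepsilon(B+\Gamma)+2\varepsilon\alpha g(T).$$

Because $|S|=|T|$, the left side equals $f_{V\setminus S}(u)+c(S)-f_A(u)-c(T)$. Also, $F(V)-f_A(u)=B+\Gamma$. By (1),

$$\begin{aligned}
g(S)-c(S)&\ge F(V)-f_{V\setminus S}(u)-c(S)\\
&\ge(1-\varepsilon)(B+\Gamma)-2\varepsilon\alpha g(T)-c(T)\ \ge\ \alpha g(T)-c(T).
\end{aligned}$$

**An accurate candidate is found.** Set

$$\chi=\max\Big\{\frac1N,\ \frac{\varepsilon^3\rho_0^2}{128r^2P}\Big\}.$$

Fact 8 gives $\ln(8/\chi)=O(\log\min\{N,r\})$.

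If $r\theta\sqrt{2q}\le\varepsilon\rho_0/4$, then the candidate $w_V$ has no bad samples and we are done. Otherwise, $\alpha q\ge\alpha^2q\ge\varepsilon^2\rho_0^2/(128r^2)$. In this case, every candidate with fewer than $\chi N$ bad samples is accurate, whichever term defines $\chi$.

Let $\xi$ be a standard Gaussian vector. Each sample is bad for $u+\sigma\xi$ with probability at most $2\exp(-\eta^2/(2\sigma^2r^2))=\chi/4$. By Markov's inequality, $u+\sigma\xi$ is accurate with probability at least $3/4$.

Put $h=(u-w_V)/\sigma$. We change variables and restrict to the event $\xi^\top h\le0$, which has probability at least $1/2$:

$$\Pr[w_V+\sigma\xi\text{ is accurate}]=\mathbb E\Big[\mathbf 1\{u+\sigma\xi\text{ is accurate}\}\,e^{-\xi^\top h-\|h\|^2/2}\Big]\ge\tfrac14e^{-\|h\|^2/2}.$$

By (1) and $\eta\ge\varepsilon\sqrt q/(12H)$,

$$\frac{\|h\|^2}2\le\frac{8\alpha^2qr^2\ln(8/\chi)}{\eta^2}\le\frac{2304K^4}{\varepsilon^2}\,E(\alpha,r)\ln(8/\chi).$$

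Call the last expression $X$. With $R=\lceil8e^X\rceil$, some candidate is accurate with probability at least $1-e^{-2}$. ∎

## D Proof of Theorem 4

We halve $\delta$ once and for all, so that a formula may be padded with up to $\nu$ unused variables. All three parts follow from one reduction.

**Lemma 7.** *There is a constant $c_0\in(0,1]$, depending only on $K$, $D$ and $\delta$, with the following property. Let $r\ge2$ and $k,m\ge1$ be integers, and let $t\ge0$. Let $\alpha\in(0,1]$, $\bar a\in(0,a(t)]$ and $\bar L\ge L(t)$ be rational. Put $Q=2^m$ and $G=\bar L/\alpha$, and suppose that*

$$kG(1+G)\le c_0r^2\bar a^2,\qquad mQ\le2(1+G),\qquad mQ\,\phi(t)\le2\bar L.\tag{4}$$

*From a formula with $km$ variables, one can construct an instance with $N=O(r^4)$ and human errors in $\{0,2\}$, together with a number $\Lambda\ge k\bar L$, such that:*

- *if the formula is satisfiable, then $\alpha g(\mathrm{OPT})-c(\mathrm{OPT})\ge2\Lambda$;*
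- *if it is $\delta$-far, then $g(\mathrm{OPT})-c(\mathrm{OPT})\le\Lambda$.*

*The construction takes time polynomial in $r$ and the length of its input.*

*Proof.* **The covering problem.** Split the variables into $k$ blocks of size $m$. The *elements* are the variables and the clauses. For each block and each assignment to it, create a *set* that contains the variables of the block and the clauses this assignment satisfies.

There are $kQ$ sets and at most $(D+1)km$ elements. Each set has at most $(D+1)m$ elements, and each element lies in between 1 and $3Q$ sets. If the formula is satisfiable, $k$ sets cover all elements.

Suppose instead that the formula is $\delta$-far, and choose any $k$ sets. If $j$ blocks receive no set, then at most $j$ blocks receive more than one. Extend the assignments chosen for the other blocks to a full assignment. A clause that it violates is uncovered unless the clause meets one of the at most $2j$ exceptional blocks. So the number of uncovered elements is at least

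$$\max\{jm,\ \delta km-2jmD\}\ge\delta'km,\qquad\delta'=\delta/(2D+1).\tag{5}$$

**The instance.** Define

$$C_1=2(4K^2+5)(D+2),\qquad C_2=24K^2(3C_1+8),\qquad\Lambda=(C_1+4)k\bar L,$$

$$Z=(D+2)kmQ,\qquad M=2\lceil C_2k(1+G)\rceil,\qquad\zeta=Kr\bar aZ/M .$$

Let $s$ be a rational number between $\frac12\sqrt{kG/(1+G)}$ and $\sqrt{kG/(1+G)}$. Take orthonormal vectors $e_0$, $e_1$ and $e_J$, one for each set $J$. The budget is $n=k$, and the samples are as follows.

| Type | Vector $z_i$ | Copies | $c_i$ |
|---|---|---|---|
| set $J$ | $\frac r2(e_0-e_J)$ | $1$ | $0$ |
| element $x$ | $\frac r2\big(e_0+\frac1Q(\sum_{J\ni x}e_J-e_1)\big)$ | $Q$ | $0$ |
| filler | $\frac r2e_0$ | $(4K^2+4)Z$ | $0$ |
| bulk | $z_*=se_1-\zeta e_0$ | $M$ | $2$ |

Call the samples of the first three types *free*, and let $N_0$ be their number. There are at most $Z$ set and element samples. By (4),

$$N_0\le(4K^2+5)Z\le C_1k(1+G)\le M/2,\qquad N_0\,\phi(t)\le C_1k\bar L.\tag{6}$$

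Hence $N\le3M/2$ and $k\le M/18$. By (4) and Fact 8, $N=O(r^2\bar a^2/G)=O(r^4)$.

Next, $(t/r)^2\le G\le r\bar a$ and $t\bar a\le1$, so $(t/r)^3\le1$. Thus $t/r\le\min\{1,\sqrt G\}$, which implies $(1+G)t/r\le\sqrt{2G(1+G)}$. Since $M\le4C_2k(1+G)$, condition (4) gives

$$Ms\le4C_2\sqrt{c_0}\,kr\bar a,\qquad Mt/r\le4C_2\sqrt{2c_0}\,kr\bar a,\qquad s\le\sqrt{c_0}\,Kr .$$

We choose $c_0$ small enough that these bounds imply

$$2K(D+1)Ms\le\delta'kr\bar a,\qquad12Mt\le r^2\bar aZ,\qquad s\le r/2.\tag{7}$$

Since also $\zeta\le r/2$ and $(3Q+1)/Q^2\le7/4$, every sample has norm at most $r$.

Let $w_0=(2t/r)e_0$. Under $w_0$, every free sample has margin $t$, and every bulk sample has margin $t_*=-2Kt\bar aZ/M\in[-1,0]$. Put $a_*=a(t_*)\in[1/K,K]$.

**Optimal sets contain only free samples.** If $|S|\le k$, then $A=V\setminus S$ contains at least $M-k$ bulk samples. Each of them therefore has loss at most $F(A)/(M-k)\le N/(M-k)<2$ under $w_A$. Returning a bulk sample from $S$ to $A$ raises $F$ by less than 2 and lowers the human error by 2. So $\mathrm{OPT}$ contains no bulk sample, and $c(\mathrm{OPT})=0$.

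**A dual certificate.** Let $S$ consist of at most $k$ free samples, and let $A=V\setminus S$. Let $U$ be the set of elements that have no copy in $S$ and lie in no set of $S$. We claim that

$$|U|\ge\delta'km\quad\Longrightarrow\quad F(A)\ge|A|\|w_0\|^2+M\phi(t_*).\tag{8}$$

To prove this, we assign weights $\mu_i$ to the free samples. Put $\omega=2Ma_*s/(r|U|)$. Each copy of an element of $U$ gets weight $\omega$, other element samples get weight 0, and each set $J$ gets weight $\omega|J\cap U|$.

These weights vanish on $S$. By (7), each is at most $\omega(D+1)m\le\bar a$, so their total $W$ is at most $\bar aZ$. The coordinates $e_J$ cancel in the weighted sum of these samples, which equals

$$\tfrac r2We_0-Ma_*s\,e_1 .$$

Now let $W^*=8|A|t/r^2+2Ka_*\bar aZ$. By (7), $2\bar aZ\le W^*\le(2K^2+1)\bar aZ$. We can therefore spread weight $W^*-W$ over the fillers in $A$, giving each at most $\bar a$. The result is

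$$\sum_{i\in A\text{ free}}\mu_iz_i+Ma_*z_*=2|A|w_0.\tag{9}$$

For every real $x$ and every $\mu\in[0,\bar a]$, convexity and nonnegativity give $\phi(x)\ge\mu(t-x)$. Likewise, $\phi(x)\ge\phi(t_*)+a_*(t_*-x)$. Summing these bounds and using (9), we obtain for every $w$

$$f_A(w)\ge|A|\|w\|^2+M\phi(t_*)-2|A|\,w_0^\top(w-w_0)\ge|A|\|w_0\|^2+M\phi(t_*).$$

This proves (8).

**Far formulas.** Take $S=\mathrm{OPT}$. Replace each element sample in $S$ by a set containing that element. The elements left uncovered belong to $U$, so (5) gives $|U|\ge\delta'km$. By (8), (6) and $F(V)\le f_V(w_0)$,

$$g(S)\le k\|w_0\|^2+N_0\phi(t)\le(4+C_1)k\bar L=\Lambda .$$

**Satisfiable formulas.** Let $T$ consist of the $k$ set samples of a cover, and put

$$w=w_0+h\Big(e_1+\sum_{J\in T}e_J\Big),\qquad h=\frac s{6Kk}.$$

Then $\|w\|^2\le\|w_0\|^2+2kh^2$. Since $T$ is a cover, every free sample outside $T$ still has margin at least $t$. The bulk margin increases by $hs\le1/K$, so each bulk term $\phi$ decreases by at least $hs/K$. We bound $F(V)$ from below by (8) with $S=\emptyset$, and obtain

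$$g(T)\ge\frac{Mhs}K-3kMh^2-N_0\phi(t)\ge\frac{Ms^2}{12K^2k}-C_1k\bar L\ge(3C_1+8)kG-C_1k\bar L .$$

Since $\alpha G=\bar L$, it follows that $\alpha g(\mathrm{OPT})\ge\alpha g(T)\ge2\Lambda$. ∎

An algorithm with ratio at least $\alpha$ thus distinguishes the two kinds of formulas. Indeed, $\Lambda=\Omega(r^{-2})$, so convex optimization evaluates its output to within $\Lambda/4$ in polynomial time.

**Choosing the parameters.** For parts 1 and 2, take $m=1$ and $k=\nu$. The last two conditions in (4) then hold automatically.

Suppose that $E(\alpha,r)\ge2$, and take a margin $t$ that attains at least half of the supremum. Then $(t/r)^2\le L(t)/\alpha\le r\,a(t)$, so $t\le r$ as above. Rounding $t$ down to a multiple of $r^{-2}$ does not decrease $a(t)$. It increases $L(t)$ by at most $K/r^2\le4K^3L(t)$.

Hence there is a constant $C$ such that, whenever $E(\alpha,r)\ge C\nu$, a search over this grid finds $t$, $\bar a$ and $\bar L$ satisfying (4) in time $\mathrm{poly}(r)$.

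*Part 1.* Choose $r=\mathrm{poly}(\nu)$ with $E(r)\ge4C\nu$. Let $\alpha'$ be the smallest power of two for which the search succeeds. By Proposition 1, only $O(\log r)$ powers need to be tried, and $\alpha'\le\alpha(r)$. Apply Lemma 7 with $\alpha'$.

*Part 2.* Let $r$ be the least integer for which the search succeeds with $\alpha=\alpha(r)$. Success implies $E(r)\ge\nu$, so $r\to\infty$ with $\nu$. By minimality, $E(r-1)<C\nu$. Monotonicity of $\alpha$ and Proposition 1 give $E(r)\le64C\nu$, and hence $\log r=o(\nu)$. Taking $c_\phi=\beta/(128C)$, the assumed algorithm would distinguish the formulas in time $2^{\beta\nu/2+o(\nu)}$. This contradicts Gap-ETH.

*Part 3.* Fix a large constant $k$, and pad the formula to $km$ variables, where $m=\lceil\nu/k\rceil$. Set

$$\tau=\big\lceil\sqrt{2k/c_0}\,\big\rceil,\qquad r=4^m\tau,\qquad\alpha=\tau/r^3,\qquad t=\bar a=1,\qquad\bar L=r^{-2}.$$

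Then $G=4^m$ and $\phi(t)=0$, so (4) holds. For large $\nu$, we have $\alpha\le\alpha(r)$. The assumed algorithm would distinguish the formulas in time $r^{C'}=O(2^{2C'\nu/k})$, where $C'$ does not depend on $k$. Choosing $k>2C'/\beta$ contradicts Gap-ETH. ∎

## E Proof of Proposition 6

For the first claim, we add labels to the instance of Lemma 7, keeping the vectors $z_i$. Set and element samples get label $+1$. The fillers and the bulk samples are each split evenly between the two labels, and the bulk samples get human error 5.

After outsourcing, a bulk sample of either label has loss at most $N/(M/2-k)<5$. So $\mathrm{OPT}$ again contains only free samples.

In the certificate, put total weight $W^*/2$ on the negative fillers and $W^*/2-W\ge0$ on the positive fillers. Enough fillers of each label remain for this. The weights of the two labels now balance, so the offset cancels in the proof of (8). All upper bounds on $F$ remain valid with $b=0$, and the rest of the proof is unchanged.

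For the second claim, we reduce from Vertex Cover [1] with budget $n=k$, on a graph with at least one edge. The samples are:

- a positive sample $-e_u/2$ for each vertex $u$, with human error 0;
- a positive sample $(e_u+e_v)/2$ for each edge $uv$, with human error 0;
- $k+1$ positive and $k+2$ negative samples at the origin, with human error $2k+5$.

The samples at the origin have total hinge loss at least $2k+3+b$, with equality when $|b|\le1$. The features of an edge and its two endpoints sum to zero, so these three samples have total hinge loss at least $3(1-b)_+\ge1-b$.

If the samples at the origin and one such triple remain, then $F=2k+4$, attained at $w=0$ and $b=1$. In particular, $F(V)=2k+4$. A set of positive value therefore contains no sample at the origin and meets every triple. Replacing each of its edges by an endpoint gives a vertex cover of size at most $k$.

Conversely, outsource a vertex cover. Set $w_u=4h$ on the cover, $w_u=-2h$ elsewhere, and $b=1-h$. Every remaining graph sample has margin at least 1, so the objective is $2k+4-h+O(h^2)$. For small $h>0$, this gives $g(\mathrm{OPT})>0=c(\mathrm{OPT})$. An algorithm with any positive ratio would then return a set of positive value, and so find a vertex cover. ∎

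## F Lemmas and Facts

**Fact 8.** *For nonempty $A$, we have $F(A)\le|A|$ and $\|w_A\|\le1$. For $t\ge0$, we have $t\,a(t)\le1$ and $L(t)\ge1/(4K^2r^2)$. Finally, $\phi(-r)\le(1+r)^K$.*

*Proof.* First, $|A|\|w_A\|^2\le F(A)\le f_A(0)=|A|$. Next, convexity gives $1=\phi(0)\ge\phi(t)+t\,a(t)$. If $t\le1/(2K)$, then $\phi(t)\ge1-Kt\ge1/2$. Otherwise, $t^2/r^2\ge1/(4K^2r^2)$. The last bound follows by integrating $\frac d{dx}\ln\phi(-x)\le K/(1+x)$. ∎

**Lemma 9.** *Let $H=K^2\sqrt{2E(\alpha,r)}/(\alpha r)$. For any $w$, any $i\in V$ and any $t\le w^\top z_i$, the number $Y=\|w\|^2+\phi(t)$ satisfies*

$$a(t)\le H\sqrt{Y(Y+\alpha)}\qquad\text{and}\qquad a(t)\le4K^3r^2\,Y .$$

*Proof.* Proposition 1 gives $H\ge K$. If $t\le0$, then $a(t)\le K\phi(t)\le KY$, which implies both bounds. If $t>0$, then $t\le r\|w\|$, and so $Y\ge L(t)$. The first bound now follows from the definition of $E$. The second follows from $a(t)\le K$ and Fact 8. ∎

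**Lemma 10.** *Let $\psi:\mathbb R\to\mathbb R$ be convex and nondecreasing, and let $\rho>0$, $\varepsilon\in(0,1]$ and $d\in\mathbb R$. Then $\kappa=\psi((1+\varepsilon)d)-(1+\varepsilon)\psi(d)+\varepsilon\psi(0)$ is nonnegative, and*

$$\psi(d+\varepsilon\rho)-\psi(d)\le\kappa+\varepsilon\big(\psi(2\rho)-\psi(0)\big).$$

*Proof.* Convexity gives $\kappa\ge0$. If $d\le\rho$, the left side is at most

$$\psi(\rho+\varepsilon\rho)-\psi(\rho)\le\varepsilon\big(\psi(2\rho)-\psi(\rho)\big),$$

which suffices. If $d>\rho$, write

$$\kappa=\varepsilon\int_0^d\big(\psi'(d+\varepsilon x)-\psi'(x)\big)\,dx .$$

The integrand is nonnegative. Restricting the integral to $[0,\rho]$ gives $\kappa\ge\psi(d+\varepsilon\rho)-\psi(d)-\varepsilon(\psi(\rho)-\psi(0))$, and the claim follows. ∎
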